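# A SIMPLE PROOF OF THE CONVERGENCE OF SDE-DPM-2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Second-order samplers reduce the number of steps a diffusion model needs. Anonymous (n.d.) stated that SDE-DPM-2 has discretization error of order $C_2d^3T^3/N^2$ in Kullback-Leibler (KL) divergence, so that $\tilde O(1/\epsilon_0)$ steps give error $\tilde O(\epsilon_0^2)$. We give a short, self-contained proof under the same four assumptions. Rather than estimating Taylor remainders, we compute the mean-square error of each step exactly, from one conditional mean and one conditional variance. The resulting bounds telescope. For small steps, the same identity improves $d^3$ to $d^2$ with an explicit constant.

## 1 INTRODUCTION

A diffusion model turns data into noise with a forward stochastic differential equation (SDE). It generates samples by discretizing the time reversal of that SDE, whose drift involves a learned score function. The cost of sampling is the number $N$ of discretization steps.

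The Exponential Integrator (EI) freezes the score during each step. It reaches KL error $\tilde O(\epsilon_0^2)$ in $\tilde O(1/\epsilon_0^2)$ steps (Chen et al., 2023a). Benton et al. (2024) and Conforti et al. (2023) sharpened its analysis using the martingale property of the score. Reeves & Pfister (2025) computed the error of a first-order sampler exactly and bounded it by a telescoping sum.

Faster rates are known for several other samplers (Li et al., 2024; Wu et al., 2024; Liang et al., 2024; Jain & Yin, 2026). Linearizing the drift during each step is a classical method (Shoji & Ozaki, 1998). Yu & Yu (2025) analyzed it for diffusion models with strongly log-concave data, in Wasserstein distance. Anonymous (n.d.), which we call the source paper, studies a linearized scheme named SDE-DPM-2 after Lu et al. (2022). Its main result, Theorem 3.1, is

$$\mathrm{KL}(p_0\|\hat q_T)\lesssim (M_2+d)e^{-T}+T\epsilon_0^2+\frac{C_2d^3T^3}{N^2}.\tag{1}$$

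The only earlier argument for (1) that we know is the one given there. It expands the score in time and in space, then estimates fourth moments of increments. That route needs more than the theorem assumes. Its steps (28) and (31) use derivative bounds at intermediate points, whereas the hypotheses only bound averages under $p_t$. Its step (26) changes the time at which the Hessian is evaluated, and its Lemma B.4 needs a fourth moment of the data.

We dispense with all of these steps by carrying the approach of Reeves & Pfister to second order. Given the state at the start of a step, the linearized score is affine in the current state. Its error therefore depends only on conditional means and covariances, which Gaussian noise lets us compute.

**Our Contributions**

1. We derive an exact formula for the mean-square error of the linearized score.
2. We deduce (1) from the stated assumptions, with explicit dependence on every parameter. The only outside tools are time reversal, Girsanov's theorem and basic properties of KL divergence.
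3. We show that for small steps the last term of (1) can be replaced by $3C_2d^2T^3/N^2$.

Section 2 fixes the setting, Section 3 states the theorem, Section 4 outlines the argument, and Section 5 concludes. Complete proofs are in Appendices A and B. Appendix C discusses the constant in (1).

## 2 PRELIMINARY

### 2.1 Forward Process

Let $x_0\sim p_0$ and $\mathrm dx_t=-x_t\,\mathrm dt+\sqrt2\,\mathrm dB_t$ in $\mathbb R^d$. Then

$$x_t=e^{-t}x_0+\sqrt{1-e^{-2t}}\,Z,$$

where $Z\sim\gamma_d=\mathcal N(0,I_d)$ is independent of $x_0$. For $t>0$, the density $p_t$ of $x_t$ is smooth and positive. Define the following functions of $(t,x)$:

$$u=\nabla\log p_t,\quad H=\nabla u,\quad K=\nabla H,\quad w=\Delta u,\quad v=x+u,\quad z=w+Hu.$$

A dot denotes $\partial_t$ at fixed $x$. We write $|\cdot|$ for the Euclidean or Frobenius norm, a colon for the Frobenius inner product, and $\|f\|^2=\mathbb E|f(t,x_t)|^2$. Put

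$$I(t)=\|u\|^2,\qquad S(t)=\|H\|^2,\qquad G(t)=\mathbb E\operatorname{tr}(H^2+H^3).$$

From here on, $C$ denotes an absolute constant, and $\lesssim$ hides only absolute constants.

### 2.2 Backward Process

By the time-reversal theorem (Anderson, 1982; Haussmann & Pardoux, 1986), $y_r=x_{T-r}$ satisfies

$$\mathrm dy_r=\big(y_r+2u(T-r,y_r)\big)\,\mathrm dr+\sqrt2\,\mathrm dW_r,\qquad 0\le r<T,\tag{2}$$

where $W$ is a Brownian motion in the filtration of $y$.

### 2.3 Discretization of Backward Process

Let $t_k=kh$ with $h=T/N$. We take $T\ge1$ and $h\le1$. These are the conventions of Chen et al. (2023a, Theorem 1), whose framework the source paper adopts. For a vector field $f$, write

$$L_kf(t,x;y)=f(t_k,y)+(t-t_k)\dot f(t_k,y)+\nabla f(t_k,y)(x-y).$$

**The SDE-DPM-2 scheme.** Given a score estimate $s$, draw $\hat y_0\sim\gamma_d$. For $k=N,\dots,1$, solve the linear SDE

$$\mathrm d\hat y_r=\big(\hat y_r+2L_ks(T-r,\hat y_r;\hat y_{T-t_k})\big)\,\mathrm dr+\sqrt2\,\mathrm dW_r,\qquad r\in[T-t_k,T-t_{k-1}].\tag{3}$$

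Let $\hat q_T$ be the law of $\hat y_T$. This is equation (13) of the source paper, the scheme that its proof and its accuracy assumption concern. The finite-difference implementation in its equation (6) is a different algorithm, which neither proof treats.

## 3 MAIN RESULTS

We use the four hypotheses of the source paper.

**Assumption 1.** $\mathbb E|x_0|^2\le M_2$.

**Assumption 2.** For every $\tau\in[0,h]$,

$$\frac1T\sum_{k=1}^Nh\,\mathbb E\big|L_k(s-u)(t_k-\tau,x_{t_k-\tau};x_{t_k})\big|^2\le\epsilon_0^2.$$

**Assumption 3.** $\|\ddot u\|^2\le C_1$ for $0<t\le T$.

**Assumption 4.** $\mathbb E|K|_{\mathrm{op}}^2\le C_2$ for $0<t\le T$.

**Remark.** The source paper leaves the tensor norm unspecified. We take $|K|_{\mathrm{op}}=\sup_{|a|=|b|=|c|=1}K(a,b,c)$. This is the smallest of the usual norms, so it gives the weakest hypothesis. Since $|K|^2=\sum_{i,j}|K(e_i,e_j,\cdot)|^2$ and $w=\sum_iK(e_i,e_i,\cdot)$, we have

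$$\|K\|^2\le C_2d^2,\qquad \|w\|^2\le C_2d^2.\tag{4}$$

**Theorem 3.1.** *Suppose Assumptions 1–4 hold, and let $\Lambda=C_2d^3+C_1+M_2+d$.*

*(i) The output of SDE-DPM-2 satisfies*

$$\mathrm{KL}(p_0\|\hat q_T)\le(M_2+d)e^{-2T}+2T\epsilon_0^2+\frac{C\Lambda T^3}{N^2}.$$

*(ii) If $C_2>0$, there is $h_0>0$, depending only on $p_0,C_1,C_2,M_2$, such that for $h\le h_0$,*

$$\mathrm{KL}(p_0\|\hat q_T)\le(M_2+d)e^{-2T}+2T\epsilon_0^2+\frac{3C_2d^2T^3}{N^2}.$$

*In particular, (1) holds for $C_2>0$. With $T=\log\frac{M_2+d}{\epsilon_0^2}$ and $N=\Theta(C_2^{1/2}d^{3/2}T^{3/2}/\epsilon_0)$, the error is $O(T\epsilon_0^2)=\tilde O(\epsilon_0^2)$.*

**Remark.** The source paper absorbs $C_1$ and a fourth moment into the implied constant of (1). Some such convention is necessary. Appendix C shows that (1) fails for $C_2=0$, and that even for $C_2=1$ no absolute constant works for all $h\le1$. So either the constant must depend on the data or the step must be small.

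Theorem 3.1 proves both readings. Part (i) gives (1) for every $h\le1$, with constant $C\big(1+(1+C_1+M_2)/C_2\big)$. Part (ii) gives it with constant $3$, below a step size that does not depend on $T$ or $s$.

## 4 PROOF SKETCH

### 4.1 KL Divergence Decomposition

Define the error of linearizing the true score, and its integral over a step, by

$$R_k(\tau)=u(t_k-\tau,x_{t_k-\tau})-L_ku(t_k-\tau,x_{t_k-\tau};x_{t_k}),\qquad \mathcal E_k=\int_0^h\mathbb E|R_k(\tau)|^2\,\mathrm d\tau.$$

The usual change of measure reduces the theorem to a bound on $\sum_k\mathcal E_k$.

**Proposition 4.1.** *Under Assumptions 1 and 2,*

$$\mathrm{KL}(p_0\|\hat q_T)\le(M_2+d)e^{-2T}+2T\epsilon_0^2+2\sum_{k=1}^N\mathcal E_k.$$

### 4.2 The Discretization Error

Conditioning on $x_{t_k}$ gives our main identity.

**Proposition 4.2.** *Under Assumption 1, for $0<\tau<h$ and $c=2\sinh\tau$,*

$$\mathbb E|R_k(\tau)|^2=\|\mu\|^2+c^2G(t_k)+2\int_0^\tau e^{-2r}\big(S(t_k-\tau+r)-S(t_k)\big)\,\mathrm dr,\tag{5}$$

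*where, with all functions evaluated at $(t_k,x_{t_k})$,*

$$\mu=(1-e^{-\tau})w-(e^\tau-1-\tau)\dot u+2(\cosh\tau-1)(u+z).\tag{6}$$

The last term of (5) involves only increments of the scalar function $S$, and it leads to a telescoping sum. The next two lemmas show that the first two terms together are at most $C\Lambda\tau^2$. Both come from integration by parts.

**Lemma 4.3.** *Under Assumptions 1 and 4, $\ \mathbb E\operatorname{tr}H^3+\frac12\|z\|^2\le18C_2d^3$ on $(0,T]$.*

**Lemma 4.4.** *Under Assumptions 1, 3 and 4, $\ I+S+\|\dot u\|^2\lesssim\Lambda$ on $(0,T]$.*

Lemma 4.4 passes from the assumed bounds on second derivatives of the score to bounds on the score and its first derivatives. It is the only place where Assumption 3 is used.

## 5 CONCLUSION AND DISCUSSION

The second-order rate of SDE-DPM-2 follows from a conditional variance computation and a telescoping sum. Every derivative of $\log p_t$ is evaluated at $x_t$, which is why mean-square hypotheses and a second moment suffice. The argument uses that the drift of (3) responds to the current state through the Jacobian of the score. Finite-difference solvers lack this feature and need a separate analysis; see Jiao et al. (2026) for their strong error.

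## REFERENCES

B. D. O. Anderson. Reverse-time diffusion equation models. *Stochastic Processes and their Applications*, 12(3):313–326, 1982.

Anonymous. The convergence of second-order sampling methods for diffusion models. Manuscript under double-blind review, n.d.

J. Benton, V. De Bortoli, A. Doucet, and G. Deligiannidis. Nearly $d$-linear convergence bounds for diffusion models via stochastic localization. *ICLR*, 2024.

H. Chen, H. Lee, and J. Lu. Improved analysis of score-based generative modeling: User-friendly bounds under minimal smoothness assumptions. *ICML*, 2023a.

S. Chen, S. Chewi, J. Li, Y. Li, A. Salim, and A. R. Zhang. Sampling is as easy as learning the score: Theory for diffusion models with minimal data assumptions. *ICLR*, 2023b.

G. Conforti, A. Durmus, and M. Gentiloni Silveri. KL convergence guarantees for score diffusion models under minimal data assumptions. arXiv:2308.12240, 2023.

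B. Efron. Tweedie's formula and selection bias. *Journal of the American Statistical Association*, 106:1602–1614, 2011.

U. G. Haussmann and E. Pardoux. Time reversal of diffusions. *Annals of Probability*, 14(4):1188–1205, 1986.

N. Jain and Z. Yin. Second order diffusion sampling with linear dimension dependence under minimal assumptions. arXiv:2612.41754, 2026.

Y. Jiao, N. Li, C. Cai, Y. Wei, and G. Li. Forward-value discretization: Faster stochastic diffusion sampling without high-order approximation. arXiv:2611.14328, 2026.

G. Li, Y. Huang, T. Efimov, Y. Wei, Y. Chi, and Y. Chen. Accelerating convergence of score-based diffusion models, provably. arXiv:2403.03852, 2024.

Y. Liang, P. Ju, Y. Liang, and N. Shroff. Broadening target distributions for accelerated diffusion models via a novel analysis approach. arXiv:2402.13901, 2024.

C. Lu, Y. Zhou, F. Bao, J. Chen, C. Li, and J. Zhu. DPM-Solver++: Fast solver for guided sampling of diffusion probabilistic models. arXiv:2211.01095, 2022.

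H. P. McKean. Speed of approach to equilibrium for Kac's caricature of a Maxwellian gas. *Archive for Rational Mechanics and Analysis*, 21:343–367, 1966.

G. Reeves and H. D. Pfister. Information-theoretic proofs for diffusion sampling. arXiv:2502.02305, 2025.

I. Shoji and T. Ozaki. Estimation for nonlinear stochastic differential equations by a local linearization method. *Stochastic Analysis and Applications*, 16(4):733–752, 1998.

C. Villani. A short proof of the "concavity of entropy power". *IEEE Transactions on Information Theory*, 46(4):1695–1696, 2000.

Y. Wu, Y. Chen, and Y. Wei. Stochastic Runge-Kutta methods: Provable acceleration of diffusion models. arXiv:2410.04760, 2024.

Y. Yu and L. Yu. Advancing Wasserstein convergence analysis of score-based models: Insights from discretization and second-order acceleration. arXiv:2502.04849, 2025.

J. Zou, L. Fan, J. Gao, and J. Wang. A hexagonal counterexample to log-convexity of Fisher information along the heat flow. arXiv:2605.18081, 2026.

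## A USEFUL LEMMAS

This appendix records standard calculus along the forward process. The Fokker–Planck equation $\dot p=\nabla\cdot(pv)$ gives

$$\dot u=w+H(x+2u)+u=z+Hv+u.\tag{7}$$

Let $D=\partial_t-\Delta-(x+2u)\cdot\nabla$ act entrywise. It satisfies $D(fg)=fDg+gDf-2\nabla f\cdot\nabla g$. Equation (7) and its gradient give

$$Du=u,\qquad Dv=-v,\qquad DH=2(H+H^2).\tag{8}$$

Say that $f$ has *degree $j$* if its entries are polynomials in $x,u,\nabla u,\nabla^2u,\dots$ of degree at most $j$ in $x$. By (7), $\partial_t$ raises the degree by at most one. The operator $D$ preserves degree zero, because it cancels the term $x\cdot\nabla f$ in $\dot f$.

**Lemma A.1.** *If $f$ has degree $2$, then $\sup_{t\ge\delta}\mathbb E|f|<\infty$ for each $\delta>0$.*

*Proof.* Differentiate the Gaussian kernel. At $x_t$, each entry of $\nabla^jp_t/p_t$ equals $(1-e^{-2t})^{-j/2}\,\mathbb E[P(Z)\mid x_t]$ for some polynomial $P$. Spatial derivatives of $\log p_t$ are polynomials in these ratios. So, by Jensen's inequality, $|f|$ is at most a constant times $(1+|x_t|^2)\,\mathbb E[(1+|Z|)^n\mid x_t]$ for some $n$, uniformly in $t\ge\delta$. Now use $|x_t|\le|x_0|+|Z|$, independence, and Assumption 1. ∎

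**Lemma A.2.** *For a smooth vector field $F$ and a smooth function $f$,*

$$\mathbb E[\nabla\cdot F+u\cdot F]=0,\qquad(\mathbb Ef)'=\mathbb E[\dot f-v\cdot\nabla f],\qquad(\mathbb Ef)'=\mathbb E[Df].\tag{9}$$

*Each rule holds when its integrand and, respectively, $|F|$, $(1+|u|)|f|$ or $|f|$ are bounded in $L^1(p_t)$ locally in $t$. The last two are understood in integrated form.*

*Proof.* We have $p(\nabla\cdot F+u\cdot F)=\nabla\cdot(pF)$ and

$$\partial_t(pf)=p(\dot f-v\cdot\nabla f)+\nabla\cdot(pfv)=p\,Df+\Delta(pf)+\nabla\cdot(xpf).$$

Integrate against $\chi_n(x)=\chi(x/n)$, where $\chi$ is smooth, compactly supported and equal to one near zero. The functions $(1+|x|)|\nabla\chi_n|$ and $|\Delta\chi_n|$ are uniformly bounded and tend to zero pointwise. Dominated convergence therefore removes the divergence terms. ∎

Lemma A.1 supplies the required integrability everywhere below, except at one place that we point out. Applying the first rule to $HF$ gives

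$$\mathbb E[H:\nabla F]=-\mathbb E[z\cdot F].\tag{10}$$

Applying the third rule to $|u|^2$ and $|H|^2$, with (8), gives

$$I'=2I-2S,\qquad S'=4G-2\|K\|^2.\tag{11}$$

These are the known formulas for derivatives of Fisher information. See McKean (1966), Villani (2000) and Zou et al. (2026) for the heat-flow versions.

## B PROOFS FOR THE MAIN THEOREM

### Proof of Proposition 4.1

We use the localization of Chen et al. (2023b), and may assume $\sum_k\mathcal E_k<\infty$. On the $k$-th step, put

$$\xi_r=u(T-r,y_r)-L_ks(T-r,y_r;y_{T-t_k}).$$

Assumption 2 gives $\mathbb E\int_0^T|\xi|^2\,\mathrm dr\le2T\epsilon_0^2+2\sum_k\mathcal E_k$.

Let $\rho_n$ be the first time $r$ at which $\int_0^r|\xi|^2$ reaches $n$, or $T$ if there is none. Let $y^n$ solve (3) from $y_0$, driven by $W^n_r=W_r+\sqrt2\int_0^{r\wedge\rho_n}\xi$. By (2) and uniqueness for linear equations, $y^n=y$ on $[0,\rho_n]$. Define a measure $Q_n$ by

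$$\frac{\mathrm dQ_n}{\mathrm d\mathbb P}=\frac{\gamma_d(y_0)}{p_T(y_0)}\exp\Big(-\sqrt2\int_0^{\rho_n}\xi\cdot\mathrm dW-\int_0^{\rho_n}|\xi|^2\,\mathrm dr\Big).$$

The stopping ensures Novikov's condition. By Girsanov's theorem, under $Q_n$ the process $W^n$ is a Brownian motion independent of $y_0\sim\gamma_d$. Hence $y^n_T\sim\hat q_T$ under $Q_n$, and data processing gives

$$\mathrm{KL}\big(\mathrm{Law}_{\mathbb P}(y^n_T)\,\|\,\hat q_T\big)\le\mathrm{KL}(\mathbb P\|Q_n)\le\mathrm{KL}(p_T\|\gamma_d)+\mathbb E\int_0^T|\xi|^2\,\mathrm dr.$$

Since $\mathbb P(\rho_n=T)\to1$, lower semicontinuity gives the same bound for $\mathrm{KL}(p_0\|\hat q_T)$.

For the initial error we follow Chen et al. (2023a). With $a=e^{-2T}\le e^{-2}$, convexity gives

$$\mathrm{KL}(p_T\|\gamma_d)\le\mathbb E\,\mathrm{KL}\big(\mathcal N(\sqrt a\,x_0,(1-a)I_d)\,\|\,\gamma_d\big)\le\tfrac12\big(aM_2-da-d\log(1-a)\big)\le(M_2+d)a.\qquad∎$$

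### Proof of Proposition 4.2

Put $t=t_k-\tau$, $X=x_t$, $Y=x_{t_k}$ and $U=u(t,X)$. All other fields are evaluated at $(t_k,Y)$, so that

$$R_k(\tau)=U-u+\tau\dot u-H(X-Y).$$

The Gaussian transition density $\varphi(x,y)$ from $X$ to $Y$ satisfies $\nabla_y\varphi=-e^\tau\nabla_x\varphi=(x-e^\tau y)\varphi/c$. Insert each of these expressions into $\nabla p_{t_k}(y)=\int p_t(x)\nabla_y\varphi\,\mathrm dx$, integrating the first by parts. This gives

$$\mathbb E[U\mid Y]=e^{-\tau}u,\qquad\mathbb E[X\mid Y]=e^\tau Y+cu.\tag{12}$$

These are the score martingale (Benton et al., 2024) and Tweedie's formula (Efron, 2011).

*The mean.* By (12),

$$\mathbb E[R_k(\tau)\mid Y]=(e^{-\tau}-1)u+\tau\dot u-(e^\tau-1)HY-cHu.$$

Substituting $HY=\dot u-w-u-2Hu$ from (7) turns this into $\mu$.

*The variance.* The density of $X$ given $Y=y$ is proportional to $e^{x\cdot y/c}$ times a function of $x$. Differentiating a conditional mean in $y$ therefore produces the conditional covariance with $X/c$. Applied to (12), this gives

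$$\operatorname{Cov}(U,X\mid Y)=ce^{-\tau}H,\qquad\operatorname{Cov}(X\mid Y)=ce^\tau I_d+c^2H.$$

Since $c=e^\tau-e^{-\tau}$, it follows that

$$\operatorname{tr}\operatorname{Cov}(U-HX\mid Y)=\operatorname{tr}\operatorname{Cov}(U\mid Y)-ce^{-\tau}|H|^2+c^2\operatorname{tr}(H^2+H^3).$$

By (12) and (11), the first term on the right has expectation

$$I(t)-e^{-2\tau}I(t_k)=2\int_0^\tau e^{-2r}S(t+r)\,\mathrm dr.$$

Also $ce^{-\tau}=2\int_0^\tau e^{-2r}\,\mathrm dr$. Adding the squared mean to the variance and taking expectations gives (5). ∎

### Proof of Lemma 4.3

Put $a^2=\mathbb E[|u|^2|H|^2]$ and $b^2=\mathbb E|u|^6$. Apply the first rule in (9) to $|u|^4u$. Then apply (10) to $|u|^2u$ and to $Hu=z-w$. With Cauchy–Schwarz, we obtain

$$\begin{aligned}
b^2&=-\mathbb E\big[|u|^4\operatorname{tr}H+4|u|^2\,u\cdot Hu\big]\le5\sqrt d\,ab,\\
a^2&=-\mathbb E\big[|u|^2\,u\cdot z\big]-2\|Hu\|^2\le b\|z\|,\\
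\mathbb E\operatorname{tr}H^3&=-\mathbb E[z\cdot(z-w)]-\mathbb E[H:K(\cdot,\cdot,u)]\le-\|z\|^2+\|z\|\|w\|+a\|K\|.
\end{aligned}$$

The first two lines give $a\le5\sqrt d\,\|z\|$. By (4), the third is then at most

$$-\|z\|^2+6\sqrt{C_2d^3}\,\|z\|\le-\tfrac12\|z\|^2+18C_2d^3.\qquad∎$$

### Proof of Lemma 4.4

Put $A=\|\dot u\|^2$ and $J=\|v\|^2\le2I+2(M_2+d)$. Differentiating (7) in time gives

$$D\dot u=\dot u+2H\dot u,\qquad D\ddot u=\ddot u+2H\ddot u+4\dot H\dot u.$$

By (9), (10) and (7), we have $\mathbb E[\nabla v:\nabla F]=-\mathbb E[(z+u)\cdot F]=\mathbb E[(Hv-\dot u)\cdot F]$. The product rule for $D$ and $Dv=-v$ therefore give

$$(\mathbb E[v\cdot F])'=2\,\mathbb E[\dot u\cdot F]+\mathbb E[v\cdot(DF-F-2HF)].$$

Take $F=\dot u$ and $F=\ddot u$. The second rule in (9) gives $A'=2\mathbb E[\dot u\cdot\ddot u]-2\mathbb E[\dot u\cdot\dot Hv]$. So the terms containing $\dot H$ cancel, and

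$$(\mathbb E[v\cdot\dot u])'=2A,\qquad\big(2A+\mathbb E[v\cdot\ddot u]\big)'=6\,\mathbb E[\dot u\cdot\ddot u].\tag{13}$$

Here some integrands have degree above two. Each is a product of $\ddot u$ or $\dot Hv$ with a factor of degree one. Assumption 3 bounds $\ddot u$ in $L^2$, and the formula for $D\dot u$ shows that $\ddot u-\dot Hv$ has degree one. So Lemma A.1 and Cauchy–Schwarz justify the use of (9).

Fix $\delta\in(0,\frac12]$, and let a star denote a supremum over $[\delta,T]$. The suprema below are finite by Lemma A.1. Every $t\in[\delta,T]$ lies in a subinterval of length $\frac12$. By the first identity in (13), that subinterval contains a point $r$ with $A(r)\le2\sqrt{A_*J_*}$. Integrating the second identity from $r$ to $t$ gives

$$2A(t)\le4\sqrt{A_*J_*}+2\sqrt{C_1J_*}+3\sqrt{C_1A_*}.$$

Hence $A_*\lesssim C_1+J_*\lesssim\Lambda+I_*$.

Next, the first rule in (9) gives $I=-\mathbb E\operatorname{tr}H\le\sqrt{dS}$. Differentiating this equality with the second rule, we get

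$$I'=-\mathbb E[\nabla\cdot\dot u-v\cdot w]=\mathbb E[u\cdot\dot u+v\cdot w].$$

By (11) and (4), $S=I-\frac12I'\lesssim I+A+J+C_2d^2$. Thus

$$S_*\lesssim\Lambda+I_*\le\Lambda+\sqrt{dS_*}.$$

Since $d\le\Lambda$, we conclude that $S_*,I_*,A_*\lesssim\Lambda$. Let $\delta\to0$. ∎

### Proof of Theorem 3.1

*(i)* For $\tau\le1$ we have $2(\cosh\tau-1)=c\tanh(\tau/2)\le c/2$. So (6), (4) and Lemma 4.4 give

$$\|\mu\|^2\le\tfrac12c^2\|z\|^2+C\Lambda\tau^2.$$

Lemmas 4.3 and 4.4 give $G+\frac12\|z\|^2\lesssim\Lambda$, and (11) gives $S'\le4G$. Hence, for a suitable absolute multiple $\lambda$ of $\Lambda$,

$$\|\mu\|^2+c^2G\le\lambda\tau^2,\qquad S'\le\lambda.$$

The function $\Phi(t)=S(t)-2\lambda t$ is bounded and decreasing on $(0,T]$, so $\Phi$ and $S$ extend continuously to $0$. On $[t_{k-1},t_k]$, the difference $S-S(t_k)$ is at most the nonnegative number $S(t_{k-1})-S(t_k)+\lambda h$. Integrating (5) in $\tau$ now gives

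$$\mathcal E_k\le h^2\big(\Phi(t_{k-1})-\Phi(t_k)\big).\tag{14}$$

The sum telescopes:

$$\sum_{k=1}^N\mathcal E_k\le h^2\big(S(0)+2\lambda T\big)\lesssim\Lambda Th^2.$$

Proposition 4.1 completes the proof.

*(ii)* Choose $\delta\in(0,1)$ with $\Phi(0)-\Phi(\delta)\le C_2d^2/4$, and let $h\le\delta/2$. By (14), the steps with $t_k\le\delta$ contribute at most $C_2d^2h^2/4$ to $\sum_k\mathcal E_k$.

The other steps lie in $[\delta/2,T]$. Because $D$ preserves degree zero, Lemmas A.1 and A.2 bound $S'$, $S''$, $G$ and $\|z\|$ there, independently of $T$. Then (5), (6), (11) and (4) give

$$\mathbb E|R_k(\tau)|^2=\tau^2\big(\|w\|^2+4G-S'\big)+O(\tau^3)=\tau^2\big(\|w\|^2+2\|K\|^2\big)+O(\tau^3)\le3C_2d^2\tau^2+O(\tau^3).$$

The constant in $O(\tau^3)$ depends only on $\delta$, $d$ and $\Lambda$. These steps thus contribute at most $(C_2d^2+O(h))Th^2$. Choose $h_0\le\delta/2$ so that the $O(h)$ term is at most $C_2d^2/4$. Then $\sum_k\mathcal E_k\le\frac32C_2d^2Th^2$ for $h\le h_0$, and Proposition 4.1 gives the claim. ∎

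## C DISCUSSION OF THE CONSTANT UNDER GAUSSIAN DATA

This example justifies the remark after Theorem 3.1 and is not used in the proof. Take $d=1$, $p_0=\mathcal N(0,\sigma^2)$ with $0<\sigma\le1$, the exact score $s=u$, and $N=T$. Then $u=-x/a_t$, where $a_t=1-(1-\sigma^2)e^{-2t}$. The assumptions hold with $M_2=1$, $\epsilon_0=0$, any $C_2\ge0$, and a finite $C_1$ depending only on $\sigma$.

The output of (3) is a centered Gaussian. In the last step, the coefficient of $\hat y_r$ in the drift is $1-2/a_1\ge-2$. The noise of that step alone gives variance at least $2\int_0^1e^{-4r}\,\mathrm dr>\frac13$. Therefore

$$\mathrm{KL}(p_0\|\hat q_T)\ge\tfrac12\log\frac1{3e\sigma^2}.$$

With $\sigma=\frac13$ and $T\to\infty$, this contradicts (1) for $C_2=0$. With $C_2=1$, $T$ fixed and $\sigma\to0$, it rules out an absolute constant in (1) that is valid for all $h\le1$.
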